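# Learning versus Refutation under Massart Noise in Noninteractive Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edmonds, Nikolov and Pitassi showed that, under non-interactive local differential privacy (LDP), learning and refutation are equivalent in the agnostic setting, and refutation implies learning in the realizable setting. We determine what remains of this connection under Massart noise. We first characterize the sample complexity of Massart learning, for every finite class, by a one-sided approximate $\gamma_2$ norm of its difference matrix. We then show that Massart learning and realizable refutation are exponentially separated in both directions. In particular, there is a class which can be refuted and learned from $\mathrm{poly}(d)$ noiseless samples, but which needs $e^{\Omega(d)}$ samples to reach excess loss $\frac12-\frac1d$ when each label may be flipped with probability at most $\frac1d$. The separations rest on a lifting theorem which turns degree lower bounds for polynomials into $\gamma_2$ lower bounds for total concept classes.

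## 1 Introduction

Let $\mathcal C\subseteq\{\pm1\}^{\mathcal X}$ be a concept class on a finite domain, and let $\lambda$ be an unknown distribution on $\mathcal X\times\{\pm1\}$. Write $L_\lambda(h)=\Pr_{(x,y)\sim\lambda}[h(x)\ne y]$. We compare two tasks, each to be solved from samples of $\lambda$ with probability at least $1-\beta$.

- *Massart learning* [MN06]. We are promised that some $c\in\mathcal C$ satisfies $\Pr[y\neq c(x)\mid x]\le\rho$ for all $x$, where $\rho\le\frac12$. We must output $h$ with $L_\lambda(h)\le L_\lambda(c)+\alpha$. An algorithm which does so *$(\alpha,\beta)$-learns $\mathcal C$ with noise $\rho$*. The case $\rho=0$ is realizable learning.

- *Realizable refutation.* We must accept if $L_\lambda(c)=0$ for some $c\in\mathcal C$, and reject if $L_\lambda(h)\ge\alpha$ for every $h\in\{\pm1\}^{\mathcal X}$. An algorithm which does so *$(\alpha,\beta)$-refutes $\mathcal C$*.

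We study both tasks under non-interactive LDP [KLN+11], where each sample is held by a user who sends one private message. For this model, Edmonds, Nikolov and Pitassi [ENP22], building on [ENU20], characterized agnostic learning and agnostic refutation by the approximate $\gamma_2$ norm. They characterized realizable refutation by a second quantity $\eta(\mathcal C,\delta)$, and showed that their refutation protocol is also a realizable learner. They asked whether, conversely, learning implies refutation, and whether realizable learning has an efficiently computable characterization.

Massart noise is the standard model between the realizable and agnostic settings, so it is a natural test of how far these results extend. Known lower bounds do not settle it. Those of [DF19, DF20] are for noiseless labels, and that of [ENP22] allows arbitrary labels. The statistical query lower bounds for Massart noise in [CKMY20, DK22] concern adaptive algorithms and particular classes.

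We state our results next. The characterization is proved in Section 3, the separations in Section 4, and the lifting theorem in Section 5. Throughout, $\varepsilon\in(0,1]$, and sample bounds refer to non-interactive $\varepsilon$-LDP.

### 1.1 Characterization of Massart learning

The difference matrix of [ENP22] has a row $(c-c')/2$ for each pair of concepts. Let $\zeta(\mathcal C,\delta)$ be the least $\gamma_2$ norm of a matrix which is within $\delta$ of it on its zero entries, and which has the correct sign and magnitude *at least* one on the other entries. This is the value of a semidefinite program.

**Theorem 1.** *Let $|\mathcal C|\ge3$ and $\delta,\rho,\beta\in(0,\frac12]$. To $(4\delta,\beta)$-learn $\mathcal C$ with noise $\frac12$, it suffices to have*
$$n=O\left(\frac{\zeta(\mathcal C,\delta)^2\log(|\mathcal C|/\beta)}{\varepsilon^2\delta^2}\right)$$
*samples. Conversely, $(\rho\delta/6,\frac13)$-learning $\mathcal C$ with noise $\rho$ requires*
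$$n=\Omega\left(\frac{\zeta(\mathcal C,\delta)^2}{\varepsilon^2\rho^2\delta^2}\right).$$

For any fixed $\rho>0$, the bounds match up to a constant factor in the accuracy and a factor $O(\log|\mathcal C|)$ in the sample size. In this sense all positive constant noise rates are equally hard.

It follows that, under a mild condition on the class, a learner which tolerates noise yields a refuter.

**Corollary 2.** *If $\mathcal C$ contains some concept together with its negation, then $\eta(\mathcal C,\delta)\le2\zeta(\mathcal C,\delta)$. Hence, in the setting of Theorem 1, if such a class can be $(\rho\delta/6,\frac13)$-learned with noise $\rho$ from $n$ samples, then it can be $(3\delta,\frac13)$-refuted from $O(n\log|\mathcal C|)$ samples.*

Noise can be very costly even for conjunctions, which need only polynomially many noiseless samples [Kea98, KLN+11].

**Corollary 3.** *For every $\rho\in(0,\frac12]$, $(\rho/30,\frac13)$-learning conjunctions of literals on $d$ variables with noise $\rho$ requires $2^{\Omega(\sqrt d)}/\varepsilon^2$ samples.*

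### 1.2 Separation from realizable refutation

Our main example shows that the implication from refutation to learning fails under inverse-polynomial noise, even for weak learning.

**Theorem 4.** *For all large $d$ there is a class $\mathcal C$, closed under negation, with $\log|\mathcal C|,\log|\mathcal X|\le\mathrm{poly}(d)$, such that:*

1. *for every $\alpha\in(0,\frac12]$, $\mathcal C$ can be $(\alpha,\frac13)$-refuted, and $(\alpha,\frac13)$-learned without noise, from $\mathrm{poly}(d/\alpha)/\varepsilon^2$ samples;*
2. *$(\frac12-\frac1d,\frac13)$-learning $\mathcal C$ with noise $\frac1d$ requires $e^{\Omega(d)}/\varepsilon^2$ samples.*

The noise rate is the smallest possible, up to a polynomial. Indeed, a realizable learner using $n$ samples tolerates noise $o(1/n)$, since it then rarely receives a flipped label.

The reverse implication also fails without the hypothesis of Corollary 2.

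**Theorem 5.** *There is a constant $\alpha_0>0$ such that for all large $d$ there is a class $\mathcal C$, with $\log|\mathcal C|,\log|\mathcal X|\le\mathrm{poly}(d)$, for which:*

1. *for every $\alpha\in(0,\frac12]$, $\mathcal C$ can be $(\alpha,\frac13)$-learned with noise $\frac12$ from $\mathrm{poly}(d/\alpha)/\varepsilon^2$ samples;*
2. *$(\alpha_0,\frac13)$-refuting $\mathcal C$ requires $e^{\Omega(d)}/\varepsilon^2$ samples.*

Thus the two tasks are incomparable in general, while Massart learning is strictly harder among classes closed under negation.

Theorem 4 exploits the fact that $\eta$ approximates one concept at a time, whereas $\zeta$ must handle two together. One-sided approximation by polynomials is not closed under intersection, as Aaronson, Kothari, Kretschmer and Thaler [AKKT20] showed by restricting to a hyperbola. We adapt their argument.

That argument concerns a promise problem, and most of our work goes into making the concepts total. The usual tool is a cheat sheet [ABK16, ABB+16], recently combined with fully linear PCPs [BBC+19] by Gavinsky [Gav26] and by Wang and Wu [WW26]. There, a certificate of the promise is located by solving several instances together, which is the step that is hard in our example. We also use a linearly checkable certificate, but keep it in a fixed place and randomize it. The construction uses Barrington's theorem [Bar89], a two-dimensional form of Kilian's randomization [Kil88], and the tensor test of the Hadamard PCP [ALM+98]. Its analysis is in the spirit of leakage-resilient and leakage-tolerant circuits [MV13, GIM+16, IS24].

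## 2 Preliminaries

### 2.1 Norms

For a real matrix $M$, $\gamma_2(M)$ is the minimum of $\max_i\|w_i\|_2\cdot\max_j\|\phi_j\|_2$ over factorizations $M_{ij}=\langle w_i,\phi_j\rangle$. It is a norm, and it is submultiplicative under entrywise products. It does not increase when rows or columns are deleted, duplicated, or scaled by numbers in $[-1,1]$. The norm of a block matrix is at most the sum of the norms of its blocks.

For a function $F=\sum_\chi\hat F(\chi)\chi$ on a finite abelian group, the *Fourier norm* is $\|\hat F\|_1=\sum_\chi|\hat F(\chi)|$. It is submultiplicative and at least $\|F\|_\infty$. On $\mathbb F_7^N$, the indicator of an affine subspace has Fourier norm $1$. A function of $r$ linear forms which is bounded by $1$ has Fourier norm at most $7^{r/2}$.

The next two lemmas are standard.

**Lemma 6.** *Let $A$ be a finite abelian group. For $F:A\to\mathbb R$, the matrix $(F(v-a))_{a,v}$ has $\gamma_2$ norm at most $\|\hat F\|_1$. For $M\in\mathbb R^{A\times A}$, the function $F(v)=\mathbb E_aM_{a,v+a}$ has $\|\hat F\|_1\le\gamma_2(M)$.*

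*Proof.* The first claim follows from $\chi(v-a)=\chi(v)\overline{\chi(a)}$. For the second, write $M_{a,v}=\langle w(a),\phi(v)\rangle$. Then $|\hat F(\chi)|\le\|\hat w(\chi)\|\,\|\hat\phi(\chi)\|$. Sum over $\chi$, and apply Cauchy–Schwarz and Parseval. ∎

**Lemma 7.** *Let $g$ be a real polynomial of degree at most $d$, with $|g|\le B$ on an interval $I$ of length $\ell$. For $y_0\in I$ and $y\in\mathbb R$,*
$$|g(y)-g(y_0)|\le B\left(e^{2d^2|y-y_0|/\ell}-1\right).$$

*Proof.* Markov's inequality for polynomials, applied $j$ times, gives $|g^{(j)}|\le B(2d^2/\ell)^j$ on $I$. Now use the Taylor expansion at $y_0$. ∎

### 2.2 Differential privacy

A local randomizer $R$ is $\varepsilon$-private if $\Pr[R(z)\in E]\le e^\varepsilon\Pr[R(z')\in E]$ for all inputs $z,z'$ and events $E$. A non-interactive $\varepsilon$-LDP protocol applies such randomizers $R_1,\dots,R_n$ independently to $n$ samples. Its output is computed from the resulting *transcript*.

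**Theorem 8** (factorization mechanism [ENU20]). *Let $M$ have $k$ rows, and columns indexed by the possible samples. With $O(\gamma_2(M)^2\log(k/\beta)/(\varepsilon^2\delta^2))$ samples, a non-interactive $\varepsilon$-LDP protocol estimates all the values $\mathbb E_{z\sim\lambda}M_{i,z}$ within $\delta$, with probability at least $1-\beta$.*

### 2.3 PAC learning and refutation

We call $\lambda$ *$(c,\rho)$-Massart* if it satisfies the promise of Massart learning with concept $c$. Put $u_\lambda(x)=\lambda(x,1)-\lambda(x,-1)$. For such $\lambda$ we have $c(x)u_\lambda(x)\ge0$ for all $x$, and so
$$L_\lambda(h)-L_\lambda(c)=\sum_{x:\,h(x)\ne c(x)}|u_\lambda(x)|.\tag{1}$$

A *$\delta$-penalty matrix* is a matrix $W\in\mathbb R^{\mathcal C\times(\mathcal X\times\{\pm1\})}$ with $|W_{c,(x,c(x))}|\le\delta$ and $W_{c,(x,-c(x))}\ge1$ for all $c,x$. The quantity $\eta(\mathcal C,\delta)$ is the least $\gamma_2$ norm of a matrix obtained from a $\delta$-penalty matrix by adding a constant to each row.

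**Theorem 9** ([ENP22]). *With $O(\eta(\mathcal C,\delta)^2\log(|\mathcal C|/\beta)/(\varepsilon^2\delta^2))$ samples, one can $(3\delta,\beta)$-refute $\mathcal C$ and $(3\delta,\beta)$-learn it without noise. For some $\alpha=\Omega(\delta/\log(1/\delta))$, $(\alpha,\frac13)$-refuting $\mathcal C$ requires $\Omega(\eta(\mathcal C,\delta)^2/(\varepsilon^2\delta^2))$ samples.*

## 3 Refutation versus Learning: Characterization

### 3.1 Difference matrix

**Definition 10.** For $\delta>0$, a matrix $G\in\mathbb R^{\mathcal C^2\times\mathcal X}$, with rows $G_{c,c'}$, is a *$\delta$-comparison matrix* if
$$|G_{c,c'}(x)|\le\delta\ \text{ when }c(x)=c'(x),\qquad c(x)\,G_{c,c'}(x)\ge1\ \text{ when }c(x)\ne c'(x).$$
Let $\zeta(\mathcal C,\delta)$ be the least $\gamma_2$ norm of such a matrix.

We allow $\delta>1$, which will correspond to low noise and weak accuracy.

*Proof of the upper bound in Theorem 1.* Let $G$ be optimal. Replacing $G_{c,c'}$ by $(G_{c,c'}-G_{c',c})/2$, we may assume $G_{c,c'}=-G_{c',c}$. Use Theorem 8 to obtain estimates $\tilde Q_{c,c'}$ within $\delta$ of $Q_{c,c'}=\mathbb E_\lambda[y\,G_{c,c'}(x)]$. Output a concept $h$ which maximizes $\min_{c'}\tilde Q_{h,c'}$.

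Suppose $\lambda$ is $(c,\frac12)$-Massart. By (1), every $c'$ satisfies
$$Q_{c,c'}=\sum_xu_\lambda(x)G_{c,c'}(x)\ge L_\lambda(c')-L_\lambda(c)-\delta\ge-\delta.$$
So $\min_{c'}\tilde Q_{c,c'}\ge-2\delta$, and the choice of $h$ gives $\tilde Q_{h,c}\ge-2\delta$. Hence $Q_{c,h}\le3\delta$, and $L_\lambda(h)-L_\lambda(c)\le4\delta$. ∎

### 3.2 KL-divergence bound

We use a Hilbert space form of the divergence bound of [DJW18, ENU20].

**Lemma 11.** *For every non-interactive $\varepsilon$-LDP protocol on $n$ samples, there are vectors $\Psi(x)$, $x\in\mathcal X$, of norm at most $6\varepsilon\sqrt n$, with the following property. If $\lambda(x,y)-\mu(x,y)=y\,u(x)$ for all $(x,y)$, then the transcripts on $\lambda$ and $\mu$ have total variation distance at most $\|\sum_xu(x)\Psi(x)\|$.*

*Proof.* Fix an example $z_0$. Let $f_{i,z}\in[e^{-\varepsilon},e^\varepsilon]$ be the density of $R_i(z)$ with respect to the law $P_i$ of $R_i(z_0)$. Put
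$$\Phi(z)=\big(e^{\varepsilon/2}(f_{i,z}-1)\big)_{i\le n}\in\bigoplus_iL_2(P_i).$$
Then $\|\Phi(z)\|^2\le ne^\varepsilon(e^\varepsilon-1)^2\le9n\varepsilon^2$. KL divergence is additive over users and is at most the $\chi^2$ divergence. So the KL divergence between the transcripts is at most
$$\sum_i\int\frac{(\mathbb E_\lambda f_{i,z}-\mathbb E_\mu f_{i,z})^2}{\mathbb E_\mu f_{i,z}}\,dP_i\le\|\mathbb E_\lambda\Phi-\mathbb E_\mu\Phi\|^2.$$
Take $\Psi(x)=\Phi(x,1)-\Phi(x,-1)$ and apply Pinsker's inequality. ∎

### 3.3 Duality and hard distributions

**Lemma 12.** *Suppose $\mathcal C$ can be $(\alpha,\frac13)$-learned with noise $\rho>0$ from $n$ samples. Let $2\alpha<t<1$ and $\delta\ge\frac{t}{\rho(1-t)}$. Then $\zeta(\mathcal C,\delta)\le18\,\varepsilon\sqrt n$. If also $|\mathcal C|\ge3$ and $\delta\le\frac12$, then $\zeta(\mathcal C,\delta)\le72\,t\varepsilon\sqrt n$.*

*Proof.* We build a comparison matrix whose column vectors are the $\Psi(x)$ of Lemma 11. The rows $G_{c,c}$ are zero.

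Fix $c'\ne\pm c$. Let $D$ be the set where the two concepts disagree, and $E$ its complement. Both are nonempty. Let $K$ be the compact convex set of $u\in\mathbb R^{\mathcal X}$ such that
$$c(x)u(x)\ge0\text{ on }D,\qquad\sum_{x\in D}|u(x)|=t,\qquad\sum_{x\in E}|u(x)|\le\rho(1-t).$$

Each $u\in K$ gives a pair of distributions $\lambda,\mu$ with a common marginal on $\mathcal X$. The marginal equals $|u|$ on $D$, and is at least $|u|/\rho$ on $E$, where it has total mass $1-t$. On $D$, the distribution $\lambda$ is labelled by $c$, and $\mu$ by $c'$. For $x\in E$, set
$$\lambda(x,-c(x))=\max\{0,-c(x)u(x)\},\qquad\mu(x,-c(x))=\max\{0,c(x)u(x)\}.$$
Then $\lambda$ is $(c,\rho)$-Massart, $\mu$ is $(c',\rho)$-Massart, and $\lambda(x,y)-\mu(x,y)=y\,u(x)$.

By (1), the excess losses of any hypothesis on $\lambda$ and on $\mu$ sum to at least $t>2\alpha$. No output is correct for both, so the transcripts are at distance at least $\frac13$. By Lemma 11, every point of the convex set $\{\sum_xu(x)\Psi(x):u\in K\}$ has norm at least $\frac13$. Let $w$ be the unit vector in the direction of its point of least norm, and put $g(x)=\langle w,\Psi(x)\rangle$. Then $\sum_xu(x)g(x)\ge\frac13$ on $K$.

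Let $a=\min_{x\in D}c(x)g(x)$ and $b=\max_{x\in E}|g(x)|$. Minimizing over $K$ gives
$$ta-\rho(1-t)b\ge\tfrac13.$$
Hence $a\ge1/(3t)$ and $b/a\le\delta$. So $G_{c,c'}=g/a$ is a valid row, and its row vector $w/a$ has norm at most $3t$.

For $c'=-c$, the set $E$ is empty. The same argument with $t=1$ gives a row vector of norm at most $3$, which proves the first bound.

For the second bound, choose $c''\ne\pm c$ and instead use $G_{c,-c}=2(G_{c,c''}+G_{c'',-c})$. At each $x$, one summand has sign $c(x)$ and magnitude at least $1$, and the other has magnitude at most $\frac12$. So this row is valid, and its row vector has norm at most $12t$. ∎

### 3.4 Lower bound derivation

*Proof of the lower bound in Theorem 1.* Apply the second bound of Lemma 12 with $\alpha=\rho\delta/6$ and $t=\rho\delta/2$. ∎

*Proof of Corollary 2.* Let $\pm c_0\in\mathcal C$, and let $G$ be an optimal $\delta$-comparison matrix. For an example $(x,y)$, let $c'\in\{c_0,-c_0\}$ satisfy $c'(x)=y$, and set $W_{c,(x,y)}=-y\,G_{c,c'}(x)$. This is a $\delta$-penalty matrix. It consists of two blocks of columns, each a submatrix of $G$ up to column signs, so $\gamma_2(W)\le2\gamma_2(G)$. The sample bound follows from Theorems 1 and 9. ∎

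Corollary 3 is proved in Appendix A.

## 4 Refutation versus Learning: Separations

### 4.1 From polynomials to total classes

Both examples consist of translates of subsets of a group. The next theorem supplies a set $V$ on which a few statistics are forced to lie near a prescribed set $\Theta$. Membership in $V$ can be tested with small Fourier norm. Yet, on average over suitable distributions on $V$, any function of small Fourier norm behaves like a low-degree polynomial in the statistics.

**Theorem 13** (lifting). *Fix integers $k,b\ge1$. There is $c_0>0$ such that the following holds for all large $d$ and every nonempty $\Theta\subseteq[0,d^b]^k$. There are a group $A=\mathbb F_7^N$ with $N\le\mathrm{poly}(d)$, a set $V\subseteq A$, a map $s=(s_1,\dots,s_k):A\to\mathbb R^k$, and distributions $(\nu_\theta)_{\theta\in\Theta}$ on $V$, such that:*

*(a) Each $s_i$ has Fourier norm at most $4d^b$. Every $v\in V$ satisfies $\|s(v)-\theta\|_\infty\le1/d$ for some $\theta\in\Theta$. On the support of $\nu_\theta$, this holds for that $\theta$.*

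*(b) For every $\delta\in(0,\frac12]$ there is $m_\delta:A\to[0,1]$, of Fourier norm $\mathrm{poly}(1/\delta)$, which is $1$ on $V$ and at most $\delta$ elsewhere.*

*(c) For all $a,a'\in A$, the maps $s(\cdot-a)$ and $s(\cdot-a')$, restricted to $(V+a)\cap(V+a')$, are either equal or both constant.*

*(d) For every $F:A\to\mathbb R$ there is a real polynomial $\Pi$ of degree at most $d$ such that*
$$|\mathbb E_{\nu_\theta}F-\Pi(\theta)|\le e^{-c_0d}\,\|\hat F\|_1\quad\text{for all }\theta\in\Theta.$$

Both upper bounds use the same auxiliary functions. Given $\delta\in(0,\frac16]$, put
$$j=\left\lceil\frac{\log(1/\delta)}{\log d}\right\rceil,\qquad\Lambda=(8d^b)^{2j},\qquad m=m_{\delta/\Lambda},\qquad p_i=m\cdot(2s_i)^{2j}.$$
Then $\Lambda$ and the Fourier norms of $m$ and $p_i$ are $\mathrm{poly}(d/\delta)$, and $0\le p_i\le\Lambda$. For $d\ge16$,
$$p_i(v)\ge1\ \text{ if }v\in V\text{ and }s_i(v)\ge\tfrac12;\qquad p_i(v)\le\delta\ \text{ if }v\notin V\text{ or }|s_i(v)|\le\tfrac2d.\tag{2}$$

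### 4.2 Warm-up: learning without refutation

*Proof of Theorem 5.* Apply Theorem 13 with $k=1$ and $\Theta=\{0\}\cup[1,d^3]$. Let $S=\{v\in V:s_1(v)\ge\frac12\}$. The domain is $A$. The class consists of the concepts $c_a$, $a\in A$, where $c_a$ is $+1$ exactly on $S+a$.

*Learning.* Fix $a,a'$ and let $I=(V+a)\cap(V+a')$. On $V$, both $p_1$ and membership in $S$ are determined by $s_1$. So, by (c), the function
$$\tfrac12\big(c_a(v)-c_{a'}(v)\big)-p_1(v-a)+p_1(v-a')$$
takes a constant value $\tau_{a,a'}$ on $I$, with $|\tau_{a,a'}|\le\Lambda+1$. If $I$ is empty, take $\tau_{a,a'}=0$. Define
$$G_{a,a'}(v)=p_1(v-a)-p_1(v-a')+\tau_{a,a'}\,m(v-a)\,m(v-a').$$
On $I$, this equals $(c_a-c_{a'})/2$.

Outside $I$, the last term has magnitude at most $2\delta$, and at most one of the two concepts is positive. By (2), $|G_{a,a'}|\le3\delta$ where they agree, and $c_aG_{a,a'}\ge1-3\delta\ge\frac12$ where they disagree.

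Thus $2G$ is a $6\delta$-comparison matrix. By Lemma 6 and submultiplicativity, $\gamma_2(G)\le\mathrm{poly}(d/\delta)$. Take $\delta=\alpha/24$ and apply the upper bound of Theorem 1.

*Refutation.* Suppose $\eta(\mathcal C,\frac14)\le e^{c_0d}/4$, and let $\tilde W$ attain it. By Lemma 6, the function $F(v)=\mathbb E_a\tilde W_{c_a,(v+a,+1)}$ has Fourier norm at most $e^{c_0d}/4$. Up to an additive constant, $F$ is at least $1$ outside $S$ and has magnitude at most $\frac14$ on $S$.

By (a) and (d), after subtracting that constant, we obtain a polynomial $\Pi$ of degree at most $d$ with $\Pi(0)\ge\frac34$ and $|\Pi|\le\frac12$ on $[1,d^3]$. But Lemma 7 gives $|\Pi(0)-\Pi(1)|=O(1/d)$, a contradiction. So $\eta(\mathcal C,\frac14)=e^{\Omega(d)}$, and Theorem 9 completes the proof. ∎

By Corollary 2, adding the negation of a single concept to this class raises its Massart sample complexity from polynomial to exponential.

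### 4.3 Refutation without learning

*Proof of Theorem 4.* Let $\kappa=d^{11}$ and
$$\Theta_+=[1,\kappa]\times[0,\tfrac1d],\qquad\Theta_-=[0,\tfrac1d]\times[1,\kappa].$$
Apply Theorem 13 with $k=4$ and $\Theta=(\Theta_+\cup\Theta_-)^2$. At each point of $V$, one of $s_1,s_2$ is at least $\frac12$, and the other has magnitude at most $\frac2d$. The same holds for $s_3,s_4$. Put
$$S=\{v\in V:s_1(v)\ge\tfrac12\},\qquad S'=\{v\in V:s_3(v)\ge\tfrac12\}.$$
Let $c_a$ and $c'_a$ be $+1$ exactly on $S+a$ and $S'+a$, respectively. Let $\mathcal C=\{\pm c_a,\pm c'_a:a\in A\}$.

*Refutation.* Put $q=p_2+2(1-m)$. By (2), $p_1$ is at least $1$ on $S$ and lies in $[0,\delta]$ outside $S$. Likewise, $q$ is at least $1$ outside $S$ and lies in $[0,\delta]$ on $S$. So
$$W_{c_a,(v,-1)}=p_1(v-a),\qquad W_{c_a,(v,+1)}=q(v-a)$$
are valid rows of a $\delta$-penalty matrix. For $-c_a$, exchange the two labels. For $\pm c'_a$, use $p_3,p_4$ in place of $p_1,p_2$. Lemma 6, applied to each of the eight blocks, gives $\eta(\mathcal C,\delta)\le\mathrm{poly}(d/\delta)$. Part 1 follows from Theorem 9.

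*Learning.* Lemma 12, with $\alpha=\frac12-\frac1d$, $\rho=\frac1d$ and $t=1-\frac1d$, gives $\zeta(\mathcal C,d^2)\le18\varepsilon\sqrt n$. It therefore suffices to show that $\zeta(\mathcal C,d^2)>e^{c_0d}/2$.

Suppose that $G$ is a $d^2$-comparison matrix with $\gamma_2(G)\le e^{c_0d}/2$. Apply Lemma 6, (a) and (d) to $F(v)=\mathbb E_aG_{c_a,c'_a}(v+a)$. With $B=d^2+1$, we obtain a polynomial $\Pi$ of degree at most $d$ such that
$$\Pi\ge\tfrac12\text{ on }\Theta_+\times\Theta_-,\qquad\Pi\le-\tfrac12\text{ on }\Theta_-\times\Theta_+,\qquad|\Pi|\le B\text{ on }\Theta_+^2\cup\Theta_-^2.$$
These conditions are preserved if we replace $\Pi(\theta,\theta')$ by $\frac12(\Pi(\theta,\theta')-\Pi(\theta',\theta))$, where $\theta,\theta'\in\mathbb R^2$. So we may assume that $\Pi(1,0,1,0)=\Pi(0,1,0,1)=0$.

Let $K=d^6$, and consider the curve
$$\varphi(z)=\left(z,\ \frac1{Kz},\ \frac zK,\ \frac1z\right).$$
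We have $\varphi(1)\in\Theta_+\times\Theta_-$. For $K\le z\le\kappa$, we have $\varphi(z)\in\Theta_+^2$ and $\varphi(1/z)\in\Theta_-^2$.

The function $\frac12(\Pi(\varphi(z))+\Pi(\varphi(1/z)))$ is a Laurent polynomial with exponents in $[-d,d]$, and is invariant under $z\mapsto1/z$. It therefore equals $g(z+1/z)$ for a polynomial $g$ of degree at most $d$. With $y_0=K+1/K$,
$$g(2)\ge\tfrac12,\qquad|g|\le B\text{ on }[y_0,\kappa].$$

We now bound $g(y_0)$. Move from $\varphi(K)=(K,K^{-2},1,K^{-1})$ to $(1,0,1,0)$, one coordinate at a time, inside the box $\Theta_+^2$. Each coordinate moves by an $O(d^{-5})$ fraction of the corresponding side of the box. By Lemma 7,
$$|\Pi(\varphi(K))|=O(B\,d^2\,d^{-5})=O(1/d).$$
Moving to $(0,1,0,1)$ inside $\Theta_-^2$ gives the same bound for $\Pi(\varphi(1/K))$. Hence $|g(y_0)|=O(1/d)$.

Finally, $y_0-2$ is an $O(d^{-5})$ fraction of the length of $[y_0,\kappa]$. Lemma 7 gives $|g(2)-g(y_0)|=O(1/d)$, which contradicts $g(2)\ge\frac12$. ∎

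## 5 Proof of the Lifting Theorem

Write $\mathbb F=\mathbb F_7$, $\omega=e^{2\pi\mathrm i/7}$, $\Gamma=S_5$ and $\kappa=d^b$. The field is chosen so that $2$ and $|\Gamma|=120$ are invertible in it.

### 5.1 The encoding

Let $n_0=9\kappa^2d^4$. Split $x\in\{0,1\}^{kn_0}$ into $k$ segments of length $n_0$, and put
$$s_i(x)=3\kappa\left(\frac{\text{number of ones in segment }i}{n_0}-\frac13\right).$$
Let $\mathcal D_\theta$ be the product distribution in which the bits of segment $i$ have mean $\frac13+\frac{\theta_i}{3\kappa}\in[\frac13,\frac23]$. By Hoeffding's inequality,
$$\Pr_{x\sim\mathcal D_\theta}\big[\|s(x)-\theta\|_\infty>1/d\big]\le2ke^{-2d^2}.\tag{3}$$

Let $Z$ be the set of $x$ such that $\|s(x)-\theta\|_\infty\le1/d$ for some $\theta\in\Theta$. Membership in $Z$ depends only on $k$ counts, which have $O(\log d)$ bits in total. Counting is in $\mathrm{NC}^1$, so $Z$ has a fan-in two circuit of depth $O(\log d)$. By Barrington's theorem [Bar89], there are $L\le\mathrm{poly}(d)$ functions $g_1,\dots,g_L$ with values in $\Gamma$, each depending on one bit of $x$, such that
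$$g_1(x)\cdots g_L(x)=1\iff x\in Z.$$
Padding with identities, we assume $L\ge d^2$.

Consider the grid with vertices $(i,j)$, $0\le i,j\le L$, whose top side is $j=0$. The *cell* in column $i$ and row $j$ has corners $\{i-1,i\}\times\{j-1,j\}$. Cells in row $1$ are *top* cells, and the rest are *deep*.

A *filling* of $x\in Z$ is a map $\pi$ from the vertices to $\Gamma$ such that $\pi(i,0)=g_1(x)\cdots g_i(x)$, and $\pi=1$ on the other three sides. The interior values are unconstrained. Orient each edge towards its larger endpoint, and give the edge from $p$ to $p'$ the *label* $\pi(p)^{-1}\pi(p')$.

The *view* of a cell is the list of its four edge labels. Equivalently, it is the list of its corner values up to a common left multiplication. For a cell $P$, let $\Sigma_P$ be the set of all labellings of its edges which have trivial product around $P$, and which have label $1$ on any edge in the left, right or bottom side of the grid. Then $|\Sigma_P|\le120^3$.

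Given a filling and signs $\sigma_P\in\{\pm1\}$, let $u_P\in\mathbb F^{\Sigma_P}$ have the entry $\sigma_P$ at the view of $P$, and zeros elsewhere. Arrange the data into five vectors:

- $u^0$ consists of $x$ and the blocks $u_P$ of the top cells;
- $u^1,\dots,u^4$ consist of the blocks of the deep cells, sorted by the parities of their row and column.

For $l\ge1$, the cells in $u^l$ share no corners. So, under a uniformly random filling, their views are independent, and each is uniform on its $\Sigma_P$.

Let $A$ be the $\mathbb F$-vector space of all tuples $(u^l,U^l)_{l=0}^4$, where $u^l$ is a vector of the length just described and $U^l$ is a square matrix of that order. Define
$$\mathrm{enc}(x,\pi,\sigma)=\big(u^l,\ u^l(u^l)^\top\big)_{l=0}^4,$$
and let $V$ be the set of all encodings. To sample from $\nu_\theta$, draw $x\sim\mathcal D_\theta$ conditioned on $\|s(x)-\theta\|_\infty\le1/d$, and encode it with a uniform filling and uniform signs. Extend $s$ to $A$ by counting the coordinates equal to $1$ in the $x$-part.

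*Proof of (a).* The indicator that a given coordinate equals $1$ has Fourier norm $1$, so $\|\hat s_i\|_1\le4\kappa$. The other claims hold by construction. ∎

*Proof of (b).* Consider the equations
$$x_i^2=x_i,\qquad u_{P,w}\,u_{P,w'}=0\ \ (w\ne w'),\qquad\sum_wu_{P,w}^2=1.$$
They say that $x$ is Boolean and that each $u_P$ is a signed basis vector. Given this, the indicator that $P$ gives its edge $e$ the label $g$ is $\sum_{w:\,w(e)=g}u_{P,w}^2$.

Add the equations saying that adjacent cells have the same indicators on their common edge. Add also those saying that the indicators on the $i$th top edge equal $\mathbf 1[g_i(x)=g]$, which is an affine function of one bit.

A solution gives an edge labelling with trivial product around every cell. Multiplying labels along paths from $(0,0)$ then gives a well-defined map $\pi$, equal to $1$ on three sides. In particular $\pi(L,0)=1$, so $x\in Z$ and $\pi$ is a filling of $x$.

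Every product in these equations is an entry of some $u^l(u^l)^\top$. Hence there is an affine subspace $H\subseteq A$ such that
$$V=H\cap\{U^l=u^l(u^l)^\top\text{ for all }l\}.$$
Let $T_l:A\to[0,1]$ be the probability, over uniform vectors $a,a'$, that $a^\top U^la'=(a^\top u^l)(a'^\top u^l)$. It equals $1$ if $U^l=u^l(u^l)^\top$. Otherwise it is at most $1-(6/7)^2<\frac13$. It is an average of bounded functions of three linear forms, so its Fourier norm is at most $7^{3/2}$. Take $m_\delta=\mathbf 1_H\prod_lT_l^{\lceil\log_3(1/\delta)\rceil}$. ∎

*Proof of (c).* Suppose $v-a$ and $v-a'$ encode $x$ and $x'$. Then $a'-a$ determines $x-x'$ and $xx^\top-x'x'^\top$. If $x-x'=0$, the two maps agree. Otherwise, take $i$ with $x_i\ne x'_i$. Row $i$ of $xx^\top-x'x'^\top$ is $x$ if $x_i-x_i'=1$, and is $-x'$ otherwise. So $a'-a$ determines both strings. ∎

It remains to prove (d). From now on, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants. The *weight* of a linear combination is the sum of the absolute values of its coefficients.

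### 5.2 Quadratic phases

In the next two lemmas, $Q$ is a polynomial of degree at most $2$ over $\mathbb F$, and $M$ is the symmetric matrix of its quadratic part.

**Lemma 14.** *Partition the variables of $Q$ into blocks of size at most $120^3$. For each integer $r\ge1$, at least one of the following holds.*

*(i) $M$ has a nonsingular $r\times r$ submatrix $M[I,J]$ whose $2r$ indices lie in distinct blocks.*

*(ii) $\omega^Q$ is a combination, of weight $e^{O(r)}$, of functions $\omega^{\sum_BQ_B}$, where $Q_B$ depends only on block $B$.*

*Proof.* Take a largest nonsingular submatrix $M[I,J]$ whose indices lie in distinct blocks. If $|I|\ge r$, then (i) holds. Otherwise, let $E$ be the union of these blocks, and put $M'=M[\cdot,J]\,M[I,J]^{-1}M[I,\cdot]$.

If $i,j\notin E$ lie in different blocks, then $M[I\cup\{i\},J\cup\{j\}]$ is singular, and so $M_{ij}=M'_{ij}$. Hence $M$ is a block diagonal matrix plus a matrix $M''$ of rank at most $|I|+2|E|=O(r)$.

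The function $\omega^{u^\top M''u}$ depends on $O(r)$ linear forms, so it has Fourier norm $e^{O(r)}$. Each linear form in its Fourier expansion splits over the blocks, which gives (ii). ∎

Call an $\mathbb F$-valued random variable $\xi$ *balanced* if it takes two values, each with probability at least $\frac13$. There is an absolute constant $\gamma<1$ such that $|\mathbb E\,\omega^{t\xi}|\le\gamma$ whenever $\xi$ is balanced and $t\ne0$.

**Lemma 15.** *Suppose $\xi$ has independent balanced coordinates, and $M[I,J]$ is a nonsingular $r\times r$ submatrix with $I\cap J=\emptyset$. Then $|\mathbb E\,\omega^{Q(\xi)}|\le e^{-\Omega(r)}$.*

*Proof.* Fix the variables outside $I\cup J$. Let $\xi'_I$ be an independent copy of $\xi_I$, and put $w=2M[I,J]^\top(\xi_I-\xi'_I)$. By Cauchy–Schwarz,
$$|\mathbb E\,\omega^Q|^2\le\mathbb E_w\big|\mathbb E_{\xi_J}\omega^{w^\top\xi_J}\big|\le\mathbb E\,\gamma^{|w|},$$
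where $|w|$ is the number of nonzero entries. The vector $w$ takes each value with probability at most $(2/3)^r$. Choose a constant $q\ge1$ with $6\gamma^q\le\frac14$. Then
$$(\mathbb E\,\gamma^{|w|})^q\le\mathbb E\,\gamma^{q|w|}\le(2/3)^r(1+6\gamma^q)^r\le(5/6)^r.\qquad∎$$

A function of $x$ is *$r$-simple* if it has the form $\omega^{Q(x)}J(x)$, where $\deg Q\le2$, $|J|\le1$, and $J$ depends on at most $r$ bits.

**Lemma 16.** *If $f$ is $r$-simple and $r\ge1$, then $\theta\mapsto\mathbb E_{\mathcal D_\theta}f$ is within $e^{-r}$ of a polynomial of degree $O(r)$, uniformly on $[0,\kappa]^k$.*

*Proof.* Condition on the bits read by $J$. The probabilities of their assignments are polynomials in $\theta$ of degree at most $r$, and sum to $1$. So it suffices to treat $f=\omega^Q$.

Apply Lemma 14 with singleton blocks and a large constant multiple of $r$. In case (i), Lemma 15 shows that the zero polynomial works.

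In case (ii), $f$ is a combination, of weight $e^{O(r)}$, of products $\prod_i\omega^{Q_i(x_i)}$. If such a product has $j$ nonconstant factors, its expectation is a polynomial in $\theta$ of degree at most $j$, with modulus at most $\gamma^j$. Discard the products for which $j$ exceeds a large constant multiple of $r$. ∎

### 5.3 Averaging over the filling

Below, $\mathbb E[\,\cdot\mid x]$ averages over a uniform filling of $x\in Z$ and uniform signs. A *local test* is a function
$$T=\omega^{Q_0(u^0)+\ell},\qquad\ell=\sum_{P\text{ deep}}\ell_P(u_P),$$
where $\deg Q_0\le2$ and the $\ell_P$ are arbitrary $\mathbb F$-valued functions.

**Lemma 17.** *Let $T$ be a local test, and let $1\le r<(L-1)/4$. Either $|\mathbb E[T\mid x]|\le e^{-\Omega(r)}$ for all $x\in Z$, or $\mathbb E[T\mid x]$ agrees on $Z$ with a convex combination of $4r$-simple functions.*

*Proof.* The interior values of $\pi$ and the signs are independent uniform variables. Call the interior values $\pi(i,j)$ with $j\ge2$, and the signs of deep cells, *inner* variables. The vector $u^0$ does not depend on them.

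Deep cells do not touch the top side, so $\ell$ is a function of the variables which does not involve $x$. Call an inner variable *active* if $\ell$ depends on it.

*Case 1: at least $r$ variables are active.* Call two variables neighbours if they belong to a common cell. Each variable has $O(1)$ neighbours, so we can choose $\Omega(r)$ active variables with disjoint closed neighbourhoods. Once all other variables are fixed, $\ell$ is a sum of functions of single chosen variables.

Whether the function of a chosen variable is nonconstant depends only on that variable's neighbours. It is nonconstant for at least one setting of them. So these events have probability $\Omega(1)$, and they are independent. Each nonconstant function contributes a factor of modulus $1-\Omega(1)$ to the conditional expectation of $T$. Hence $|\mathbb E[T\mid x]|\le e^{-\Omega(r)}$.

*Case 2: fewer than $r$ variables are active.* Regard each $\ell_P$ as a function of $\sigma_P$ and four corner values, extended by zero to views outside $\Sigma_P$. It is invariant under a common left multiplication of the corners.

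Average every $\ell_P$ over all inactive inner variables, *computing the average in $\mathbb F$*. This is possible because $2$ and $120$ are invertible. It changes neither the sum $\ell$ nor the invariance. So we may assume that no $\ell_P$ depends on an inactive inner variable.

Call a deep cell *marked* if it contains an active variable. There are fewer than $4r$ marked cells. If $P$ is unmarked and lies in a row $j\ge3$, then $\ell_P$ is constant on fillings. If $P$ is unmarked and lies in row $2$, then $\ell_P$ depends only on the label of its upper edge. For interior columns this follows from invariance. For the two outer columns it holds because $\pi=1$ on the sides.

Let $e_i=\pi(i,0)^{-1}\pi(i,1)$. For every $x\in Z$, we have $e_0=e_L=1$, and the other $e_i$ are independent and uniform. Condition on all the $e_i$ and on the signs of the top cells. Their joint law does not depend on $x$.

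The edge between rows $1$ and $2$ in column $i$ now has label $e_{i-1}^{-1}g_i(x)e_i$. So every coordinate of $u^0$, and every unmarked $\ell_P$, is a function of at most one bit of $x$, and hence is affine in $x$. The conditional expectation of $T$ is therefore $\omega^{Q(x)}J(x)$, where $\deg Q\le2$ and
$$J(x)=\mathbb E_{\text{inner}}\ \omega^{\sum_{P\text{ marked}}\ell_P}.$$

It remains to show that, on $Z$, the function $J$ depends only on the bits read by those $g_i$ whose column contains a marked cell. Let $x,x'\in Z$ agree on these bits, and put
$$t_i=\big(g_1(x')\cdots g_i(x')\big)\big(g_1(x)\cdots g_i(x)\big)^{-1}.$$
Then $t_0=t_L=1$, and $t_{i-1}=t_i$ whenever column $i$ contains a marked cell. Choose a row $j_0\ge2$ with no marked cell, and define
$$\pi'(i,j)=\begin{cases}t_i\,\pi(i,j),&j<j_0,\\ \pi(i,j),&j\ge j_0.\end{cases}$$
This is a bijection from fillings of $x$ to fillings of $x'$, and it preserves every $e_i$. It multiplies the four corners of any marked cell by a common element, so it preserves that cell's view. Hence $J(x)=J(x')$. ∎

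**Lemma 18.** *Let $d$ be large, let $\chi$ be a character of $A$, and let $1\le r\le d$. There is a combination $f_\chi$, of weight $e^{O(r)}$, of $O(r)$-simple functions such that*
$$\big|\mathbb E[\chi(\mathrm{enc}(x,\pi,\sigma))\mid x]-f_\chi(x)\big|\le e^{-r}\quad\text{for all }x\in Z.$$

*Proof.* On encodings, $\chi=\prod_{l=0}^4\omega^{Q_l(u^l)}$, where $\deg Q_l\le2$. Apply Lemma 14 to $Q_1,\dots,Q_4$, with the cells as blocks and a parameter $r_1$ equal to a large constant multiple of $r$.

Suppose first that case (i) holds for some $Q_l$, with submatrix $M[I,J]$. Call a coordinate $(P,w)$ *live* if $w$ is the view of $P$. The coordinates in $I\cup J$ are live independently, each with probability at least $120^{-3}$.

Reveal the set $I'\subseteq I$ of live rows, and choose $J'\subseteq J$ with $M[I',J']$ nonsingular. Then reveal the set $J''\subseteq J'$ of live columns. By two Chernoff bounds, $|J''|=\Omega(r_1)$ except with probability $2e^{-\Omega(r_1)}$. The matrix $M[I',J'']$ has full column rank, so it contains a nonsingular square submatrix of order $|J''|$.

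Given $\pi$, the value $Q_l(u^l)$ is a quadratic polynomial in the signs of the cells in $u^l$. Its matrix is the restriction of $M$ to the live coordinates. These signs occur in no other factor of $\chi$. By Lemma 15,
$$|\mathbb E[\chi\mid x]|\le3e^{-\Omega(r_1)}\le e^{-r},$$
and we take $f_\chi=0$.

Otherwise, case (ii) holds for all four polynomials. Then $\chi$ is a combination of local tests, of weight $e^{O(r)}$. Apply Lemma 17 to each, with a parameter $r_2=O(r)$ large enough that the tests of the first kind contribute at most $e^{-r}$ in total. This is permitted because $L\ge d^2$. The remaining tests give $f_\chi$. ∎

*Proof of (d).* Apply Lemma 16 to each term of $f_\chi$, with a sufficiently large parameter of size $O(r)$. This gives a polynomial $\Pi_\chi$ of degree $O(r)$ which is within $e^{-r}$ of $\mathbb E_{\mathcal D_\theta}f_\chi$. Since $|f_\chi|\le e^{O(r)}$ everywhere, Lemma 18 and (3) give
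$$|\mathbb E_{\nu_\theta}\chi-\Pi_\chi(\theta)|\le2e^{-r}+4k\,e^{O(r)}e^{-2d^2}\quad\text{for all }\theta\in\Theta.$$
Take $r$ to be a small constant multiple of $d$, so that $\deg\Pi_\chi\le d$. For large $d$, the right side is at most $e^{-c_0d}$. Set $\Pi=\mathrm{Re}\sum_\chi\hat F(\chi)\Pi_\chi$. This completes the proof of Theorem 13. ∎

## 6 Open problems

Our separations have size $\exp((\log|\mathcal C|)^{\Omega(1)})$. Can the gap in Theorem 4 be made polynomial in $|\mathcal C|$, or be shown for a natural class?

The two accuracies in Theorem 1 differ by a factor of order $\rho$. The theorem therefore does not determine the sample complexity when the noise rate is far below the target accuracy, and it would be interesting to describe that regime.

Finally, Corollary 2 passes through semidefinite programs whose size is polynomial in $|\mathcal C|$ and $|\mathcal X|$. We do not know whether a computationally efficient Massart learner yields an efficient refuter.

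## A Lower bound for conjunctions

We use the pattern matrix argument of [She11]. We also use the fact that a polynomial within $\frac13$ of the $\{0,1\}$-valued AND of $m$ bits has degree $\Omega(\sqrt m)$ [NS94].

*Proof of Corollary 3.* We may take the domain to be $\{\pm1\}^{2m}$, with $m=\lfloor d/2\rfloor$. Group the coordinates into $m$ pairs. Let $S$ select one coordinate from each pair, let $a\in\{\pm1\}^m$, and let $c_{S,a}$ be $+1$ exactly when $x_S=a$.

The class also contains the constant $-1$. In an optimal $\frac15$-comparison matrix, write the row which compares $c_{S,a}$ with this constant as $\langle w_S(a),\phi(x)\rangle$. Here $\|\phi(x)\|\le1$ and $\|w_S(a)\|\le\zeta:=\zeta(\mathcal C,\frac15)$.

For $z\in\{\pm1\}^m$, let $F(z)$ be the average of this entry over uniform $S$, uniform $a$, and uniform $x$ subject to $x_S=(a_iz_i)_{i\le m}$. Then $F(1,\dots,1)\ge1$, and $|F|\le\frac15$ elsewhere.

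For $T\subseteq[m]$, let $S_T$ be the set of coordinates which $S$ selects from the pairs in $T$. Then
$$\hat F(T)=\mathbb E_S\langle\hat w_S(T),\hat\phi(S_T)\rangle.$$
A fixed set of $j$ coordinates is contained in $S$ with probability at most $2^{-j}$. So Cauchy–Schwarz and Parseval give
$$\sum_{|T|\ge D}|\hat F(T)|\le\zeta\,2^{-D/2}.$$

Truncate $F$ at degree $D=\lceil2\log_2(10\zeta)\rceil$. The result is at least $\frac9{10}$ at $(1,\dots,1)$, and has magnitude at most $\frac3{10}$ elsewhere. Dividing by its value at $(1,\dots,1)$ gives a polynomial within $\frac13$ of AND. Hence $D=\Omega(\sqrt m)$ and $\zeta=2^{\Omega(\sqrt d)}$. Apply Theorem 1 with $\delta=\frac15$. ∎
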